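# The Cost of Advance Notice in Price-Based Demand Dispatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible loads can be dispatched directly, or through a price that is announced to them in advance. It is shown that the two methods are not equivalent, even in the limit of vanishing notice.

The setting is a fleet of price-taking leaky batteries with a random, square-integrable net-load, and costs whose curvature is bounded above and below. With zero notice, the competitive price attains the social optimum. With any positive notice, every tariff loses at least a fixed multiple of the *expected quadratic variation* of that price. As the notice vanishes, the best tariff loses at most another fixed multiple.

For quadratic costs the loss is computed exactly, and it can be total. If the net-load is a suitably smoothed Ornstein–Uhlenbeck process whose rate equals the root-mean-square leakage rate of the fleet, then no tariff improves on leaving the loads alone. Direct control of a large fleet removes almost all of the cost.

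A lower bound independent of the notice persists under quadratic power costs if generation ramping is costly. It also persists under large, generic power limits if information is Brownian. In the basic model, one additional signal removes the loss in the limit: a payment for state of charge.

## 1 Introduction

This paper has two aims: 1) to determine how much of the value of flexible loads can be obtained through prices announced in advance, and 2) to find a contract that recovers the rest.

### 1.1 Control by price signals

A class of deferrable loads, such as the water heaters in a region, is commonly modeled as a leaky battery [2]:

$$\dot x_i=-\alpha_ix_i-z_i,\qquad 1\le i\le M. \tag{1}$$

Here $x_i$ is the state of charge (SoC) and $z_i$ is the reduction in power consumption. Quality of service is measured by a convex cost $c_i(x_i)$.

Mathias, Moye, Meyn and Warrington [1] studied the optimal allocation of a deterministic net-load between $M$ such classes and a generator. They discovered a *state space collapse*: all marginal costs are determined by the competitive price $\rho$ and its derivative,

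$$c_i'(x_i)=\dot\rho-\alpha_i\rho. \tag{2}$$

They doubted that such a price could be used for real-time control, and they left open the stochastic problem and the design of contracts.

The deterministic model cannot confirm their doubt, since posting the competitive price attains the optimum. The same is true under uncertainty, provided the price can react to news at the instant it arrives. In practice, a price that is meant to steer loads is published some time $\delta>0$ before it applies. One would expect the resulting loss to vanish as $\delta\downarrow0$.

This expectation is false. A load that cares only about its SoC can move consumption across an instant at no cost. Any abrupt price change that it sees coming is therefore an arbitrage, and so a price known in advance must be absolutely continuous. The efficient price, in contrast, has a martingale part that carries the news. Let $V^\star$ denote the expected quadratic variation of that part. Under the smoothness and convexity assumptions of Section 2, the following conclusions are obtained.

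(i) Every tariff with positive notice loses at least a constant times $V^\star$, and the constant does not depend on $\delta$. An upper bound proportional to $V^\star$ holds as $\delta\downarrow0$ (Theorem 3.1).

(ii) For quadratic costs the limiting loss is exactly $\Gamma V^\star$, with $\Gamma$ explicit (Theorem 3.2).

(iii) Suppose also that the classes have a common leakage rate $\alpha$, and that the net-load is mean reverting at rate $\theta$ in the sense of Theorem 3.3. Then the best tariff obtains the fraction

$$e^{-2\theta\delta}\Big(\frac{\theta-\alpha}{\theta+\alpha}\Big)^2 \tag{3}$$

of the savings available under direct control, whatever the size of the fleet. Every heterogeneous fleet with quadratic costs also has a rate $\theta$ at which the fraction is zero.

(iv) The effect is not an artifact of free, unlimited power. It survives quadratic power costs when ramping is costly, and large generic power limits when information is Brownian (Theorems 3.5 and 3.6).

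The mechanism can be read from (2). For quadratic costs, the transfer function from price to aggregate power is proportional to $\beta^2-s^2$, where $\beta$ is a root-mean-square leakage rate. It has a zero in the right half plane. Energy drawn from the fleet in response to news must therefore be returned with interest at rate $\beta$. Under direct control it need never be returned, since leakage restores the SoC.

### 1.2 Implications for markets

Dynamic competitive equilibria are efficient in stochastic models with ramping constraints [3] and with flexible loads [4]. The results here show that, for loads of the form (1), efficiency depends on the notice being exactly zero. In the classical comparison of prices with quantities [5], and in its use for imperfect tariffs [6], the loss is governed by the mean-square pricing error. That error vanishes with $\delta$.

Other defects of price-based control are known. Price steps provoke surges in consumption [7], and lagged price feedback can be unstable [8]. Uniform prices can leave participants with lost opportunity costs under rolling dispatch [10, 11]. Pricing can be suboptimal for small populations of indifferent consumers, although in the model of [9] it becomes optimal as the population grows. The bounds here concern the social cost of the best tariff among all those with positive notice, and the fraction (3) does not improve with population. We know of no earlier result of this kind.

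On the positive side, Theorem 4.1 shows that two signals, common to all classes and both announced in advance, do as well as direct control with the same delay. The second signal is a payment for SoC. Resource-specific SoC prices appear in [10]; state space collapse is the reason that one common payment suffices here.

Several ideas are borrowed. Preferences for an exponentially weighted average of consumption, and the semimartingale prices that they require, are studied in [12, 13]. Treating the co-state of a follower as a state of the leader goes back to [14]. The limitations imposed by unstable zeros are classical [15, 16]. The upper bound in Theorem 3.1 uses backstepping [17], and Lemma 7.4 is in the spirit of Krylov's estimate [18].

Section 2 sets up the model and Section 3 contains the main results. Contracts are treated in Section 4, an example is given in Section 5, and Section 6 concludes. All proofs are in the appendix.

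## 2 Preliminaries

### Notation

Time runs over $\mathbb R$. The filtration $(\mathcal F_t)$ satisfies the usual conditions, with $\mathcal F_t=\mathcal F_0$ for $t\le0$, and it is common to all agents.

- $\mathcal L$: progressively measurable processes with $\|y\|^2:=\mathsf E\int y^2\,dt<\infty$. The inner product is $\langle\cdot,\cdot\rangle$.
- $\mathcal H$: absolutely continuous $y\in\mathcal L$ with $\dot y\in\mathcal L$.
- $\mathcal S$: those $m\in\mathcal L$ of the form $dm=(Dm)\,dt+dN$, where $Dm\in\mathcal L$ and $N$ is an $L^2$-bounded martingale that vanishes on $(-\infty,0]$.
- $V(m):=\mathsf E[N(\infty)^2]$, the expected quadratic variation of $m\in\mathcal S$. Thus $\mathcal H=\{m\in\mathcal S:V(m)=0\}$.
- A process $y\in\mathcal L$ has *notice* $\delta\ge0$ if $y(\cdot+\delta)\in\mathcal L$, so that $y(t)$ is known at time $t-\delta$. The orthogonal projection onto such processes is $\Pi_\delta y(t)=\mathsf E[y(t)\mid\mathcal F_{t-\delta}]$.
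- The subscript $\sigma$ indicates a sum over classes, as in $z_\sigma=\sum_iz_i$.

### 2.1 Resource allocation

Let $\ell$ be the net-load and $g=\ell-z_\sigma$ the generation. The social cost is a stochastic, infinite-horizon version of the objective in [1]:

$$J(x)=\mathsf E\int\Big[\sum_ic_i(x_i)+c_g(g)+\kappa\dot g^2\Big]dt. \tag{4}$$

The following assumptions hold throughout.

**(A1)** Each $\alpha_i>0$, and $\kappa\ge0$. The functions $c_i$ and $c_g$ are $C^2$, and they vanish at $0$ together with their first derivatives. For positive constants $L_i,\chi,\mu_g,L_g$,
$$L_i/\chi\le c_i''\le L_i,\qquad \mu_g\le c_g''\le L_g .$$

**(A2)** $\ell\in\mathcal L$, and $\ell\in\mathcal H$ if $\kappa>0$.

The upper bounds on curvature are not assumed in [1]. When $\kappa=0$, all terms containing $\kappa$ are omitted.

Equation (1) is a bijection between $z_i\in\mathcal L$ and $x_i\in\mathcal H$. Since power is free, the optimum need not have $x_i\in\mathcal H$, and the feasible set is completed as follows. A *plan* is an $x\in\mathcal L^M$ such that $x_\sigma\in\mathcal H$, and such that $z_\sigma:=-\dot x_\sigma-\sum_i\alpha_ix_i$ lies in $\mathcal H$ if $\kappa>0$. The plans form a Hilbert space $\mathcal X$, with squared norm $\sum_i\|x_i\|^2+\|z_\sigma\|^2+\kappa\|\dot z_\sigma\|^2$. Completion does not change the optimal cost (Lemma 7.2). We set $J=\infty$ outside $\mathcal X$.

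For $y\in\mathcal L$, the *co-state* of class $i$ is

$$m_i(t)=-\mathsf E\Big[\int_t^\infty e^{-\alpha_i(s-t)}y(s)\,ds\ \Big|\ \mathcal F_t\Big]. \tag{5}$$

The co-states of a plan are those of the marginal costs $y_i=c_i'(x_i)$. They are the marginal values of stored energy.

The fleet enters the bounds through the constants

$$Q_j=\sum_i\frac{\alpha_i^j}{L_i},\qquad \bar\alpha=\frac{Q_1}{Q_0},\qquad \beta=\sqrt{\frac{Q_2}{Q_0}},\qquad \gamma=\frac{Q_0(\bar\alpha+\beta)}2 . \tag{6}$$

By Cauchy–Schwarz, $\bar\alpha\le\beta$. Replicating the fleet scales each $Q_j$ and leaves $\bar\alpha$ and $\beta$ unchanged.

### 2.2 Tariffs and value functions

A *tariff* is any process $\rho\in\mathcal L$. Class $i$ takes it as given, and chooses $z_i\in\mathcal L$ to maximize its profit $\langle\rho,z_i\rangle-\mathsf E\int c_i(x_i)\,dt$. The operator knows the fleet, commits to the tariff, and dispatches generation directly. The tariff may depend on the observed history in any way, so feedback pricing is included.

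**Proposition 2.1.** The maximal profit of class $i$ is finite if and only if $\rho\in\mathcal S$. In that case the SoC along every maximizing sequence converges in $\mathcal L$ to the *response* $x_i^\rho$, defined by

$$c_i'(x_i^\rho)=D\rho-\alpha_i\rho. \tag{7}$$

If $\rho\in\mathcal S$ has notice $\delta>0$, then $\rho\in\mathcal H$. ∎

Tariffs that permit infinite profit are excluded. No exclusion will be needed in Section 3.3, where every tariff has a response. The values to be compared are

$$J^\star=\min_{\mathcal X}J,\qquad J^\delta=\inf\{J(x^\rho):\rho\in\mathcal S\text{ has notice }\delta\},\qquad J^{\rm nom}=J(0).$$

The function $J^\delta$ is nondecreasing in $\delta$. Its limit as $\delta\downarrow0$ is denoted $J^{0+}$.

**Proposition 2.2.** There is a unique optimal plan $x^\star$, and its $M$ co-states are equal to a single process $\rho^\star\in\mathcal S$. The plan $x^\star$ is the response to $\rho^\star$, and the optimal generation maximizes the generator's profit at this price. In particular, $J^0=J^\star$. ∎

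This is the stochastic form of the collapse (2). We write $N^\star$ for the martingale part of the competitive price $\rho^\star$, and $V^\star=V(\rho^\star)$.

## 3 The cost of notice

The main result is that $J^\delta$ has a jump at $\delta=0$, whose size is proportional to the variance of the competitive price.

**Theorem 3.1.** Under (A1) and (A2), the following hold.

(i) For every $\delta>0$,
$$J^\delta-J^\star\ \ge\ (\gamma+2\mu_gQ_1Q_2)\,V^\star .$$

(ii) For a constant $K$ that depends only on $\chi$ and $\max_i\alpha_i$,
$$J^{0+}-J^\star\ \le\ K\big(Q_0+(L_g+\kappa)Q_0^2\big)\,V^\star .$$

(iii) If each class is offered its own tariff with positive notice, the loss is still at least $Q_1V^\star$. ∎

Hence vanishing notice restores efficiency if and only if the competitive price is absolutely continuous. This is the case for a deterministic net-load. The two coefficients have the same order of growth in the size $Q_0$ of the fleet.

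### 3.1 Quadratic costs

In this subsection $c_i(x)=L_ix^2/2$ and $c_g(g)=ag^2/2$. Let $\pi$ be the polynomial with positive coefficients, and with all zeros in the open left half plane, that satisfies

$$\pi(s)\pi(-s)=1+Q_0(\beta^2-s^2)(a-2\kappa s^2). \tag{8}$$

Its degree $d$ is $2$ if $\kappa>0$, and $1$ if $\kappa=0$. Define

$$\Gamma=\gamma+\frac{\gamma^2}{\beta Q_0}\big(\pi(\beta)^2-1\big). \tag{9}$$

**Theorem 3.2.** For quadratic costs, the process $f^\star=Q_0\,\pi(D)(D+\beta)\rho^\star$ is well defined in $\mathcal L$. For every $\delta>0$,

$$J^\delta-J^\star=\Gamma V^\star+\frac1{2Q_0}\|f^\star-\Pi_\delta f^\star\|^2 . \tag{10}$$

Consequently, $J^{0+}-J^\star=\Gamma V^\star$. ∎

No Gaussian or Markov assumption is needed. The second term in (10) is the familiar cost of acting on old information, and it vanishes with $\delta$. The first does not depend on $\delta$.

Consider next a mean-reverting net-load. Let $p\in\mathcal S$ be nonzero, with $Dp=-\theta p$ for some $\theta>0$. An example is an Ornstein–Uhlenbeck process driven by noise on an interval $[0,T]$. Let $\ell\in\mathcal L$ solve $\ell+\tau\dot\ell=p$, where $\tau=\sqrt{2\kappa/a}$. This smoothing makes the ramping cost finite, and $\ell=p$ when $\kappa=0$.

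**Theorem 3.3.** For quadratic costs and this net-load, $V^\star>0$. For every $\delta>0$,

$$\frac{J^{\rm nom}-J^\delta}{J^{\rm nom}-J^\star}=\frac{e^{-2\theta\delta}(\theta-\beta)^2}{(\theta-\beta)^2+4\theta\tilde\beta},\qquad \tilde\beta:=\frac{\gamma^2\pi(\beta)^2}{Q_0\Gamma}\in\Big[\frac{\bar\alpha+\beta}2,\ \beta\Big]. \tag{11}$$

In particular, if $\theta=\beta$, then no tariff with positive notice achieves a cost below $J^{\rm nom}$. For every $\theta$,

$$J^\delta\ge\frac{4\theta\beta}{(\theta+\beta)^2}\,J^{\rm nom},\qquad J^\star\le\frac{\|\ell\|^2}{2\bar\alpha^2Q_0}. \tag{12}$$
∎

Formula (3) is the special case $\bar\alpha=\beta$. By (12), replicating the fleet drives the cost of direct control to zero, while the cost under the best tariff stays bounded away from zero. The ratio $J^{0+}/J^\star$ is therefore unbounded.

### 3.2 Rebound

The loss has an explanation in terms of sample paths.

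**Proposition 3.4.** Let $\rho$ be a tariff with notice $\delta>0$ and finite social cost.

(i) For quadratic costs,

$$\int_t^\infty e^{-\beta(s-t)}z_\sigma(s)\,ds=Q_0\big(\dot\rho(t)+\beta\rho(t)\big). \tag{13}$$

Hence the left side is known at time $t-\delta$.

(ii) For general costs, there is an event of probability one with the following property. Suppose that two sample paths in it have the same price on $(-\infty,t]$, and that one has at least as much $z_\sigma$ as the other almost everywhere on $[t,\infty)$. Then the two have the same price and the same response at all times. ∎

A reserve is a resource that supplies more when a contingency occurs, and is not owed anything later. Part (ii) says that a tariff with notice cannot make these loads act as a reserve.

### 3.3 Power costs and power limits

Two variants of the model are now considered. In each, plans have $x_i\in\mathcal H$ for all $i$, every tariff $\rho\in\mathcal L$ has a unique best response, and $J^\delta$ is the infimum over all tariffs with notice $\delta$.

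In the first variant, class $i$ bears an additional cost $r_iz_i^2/2$ with $r_i>0$, and this cost is included in $J$. A subscript $r$ marks quantities in this variant. Put $R=\sum_j1/r_j$ and $\lambda_i=1/(r_iR)$.

**Theorem 3.5.** With quadratic power costs, $J_r^0=J_r^\star$.

(i) If $\kappa=0$, then $J_r^{0+}=J_r^\star$.

(ii) If $\kappa>0$, the competitive price lies in $\mathcal S$. Its expected quadratic variation $V_r^\star$ satisfies, for every $\delta>0$,

$$J_r^\delta-J_r^\star\ \ge\ \Big(\sum_i\frac{\lambda_i^2L_i}{\alpha_i}\Big)^{-1}V_r^\star . \tag{14}$$

Moreover, $V_r^\star\to V^\star$ as $\max_ir_i\to0$. ∎

The coefficient in (14) does not depend on the overall scale of the power costs. The conventional conclusion (i) thus requires both a cost on power and free ramping.

In the second variant there is no power cost, but the limits $|z_i|\le P_i$ are imposed, with $P_i>0$. A subscript $P$ marks this variant. Suppose that the filtration is generated by $\mathcal F_0$ and an independent, finite-dimensional Brownian motion $W$. The martingale part of a co-state $m_i$ is then $\int v_i\cdot dW$ for a *volatility* $v_i$. Let $\mathcal Z$ be the finite set of sums $\pm P_1\pm\dots\pm P_M$.

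**Theorem 3.6.** With power limits and Brownian information, $J_P^0=J_P^\star$.

(i) Let $z_\sigma^\star$ and $v_i^\star$ refer to the optimal plan with limits. For every $\delta>0$,

$$J_P^\delta-J_P^\star\ge\mathsf E\!\int\!\min\Big\{\min_i\frac{\alpha_i}{L_i}|v_i^\star|^2,\ \ \frac{\mu_g}2\operatorname{dist}(z_\sigma^\star,\mathcal Z)^2+\kappa(\dot z_\sigma^\star)^2\Big\}dt. \tag{15}$$

(ii) Fix $P$ with $0\notin\mathcal Z$, and scale the limits to $nP$. Then $J_{nP}^\star\to J^\star$ as $n\to\infty$, and
$$\liminf_{n\to\infty}\big(J_{nP}^{0+}-J_{nP}^\star\big)\ge\gamma V^\star .$$
For quadratic costs, the limit exists and equals $\Gamma V^\star$. ∎

For a single class, (15) is positive unless the co-state has zero volatility whenever the load is unsaturated.

In (ii), the notice is sent to zero *before* the limits are relaxed. In particular, take $\theta=\beta$ in Theorem 3.3, with Brownian information. The best saving over all tariffs and all positive notices then tends to zero as $n\to\infty$, while the saving from direct control does not.

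## 4 Contracts

We return to the model of Section 2. A *contract* is a pair of processes $\rho,\eta\in\mathcal L$, under which class $i$ is paid $\langle\rho,z_i\rangle+\langle\eta,x_i\rangle$. The response is defined as in Proposition 2.1. The benchmark is direct control with delay $\delta$:

$$J^\delta_{\rm dir}=\inf\{J(x):x\in\mathcal X\text{ has notice }\delta\}.$$

**Theorem 4.1.** For every $\delta>0$, the infimum of the social cost over contracts with notice $\delta$ equals $J^\delta_{\rm dir}$. Moreover, $J^\delta_{\rm dir}\to J^\star$ as $\delta\downarrow0$. ∎

Two common signals therefore achieve what $M$ individual energy prices cannot. The energy price fixes the level in (2), and the SoC payment corrects its slope. The contract requires that the SoC be measured, or computed from (1).

## 5 Numerical Example

Formula (11) can be evaluated for the five load classes in Table I of [1]. Their leakage rates, in hours$^{-1}$, are $0.25,\ 0.04,\ 0.01,\ 0.10,\ 0.004$. Their capacities $C_i$, in GWh, are $4,\ 2,\ 5,\ 0.5,\ 2$.

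For illustration, take $c_i(x)$ proportional to $(x/C_i)^2$, with the same constant for all classes. Then $\bar\alpha\approx0.0904$ and $\beta\approx0.1433$, so that $1/\beta$ is about seven hours.

The table shows the share (11) as $\delta\downarrow0$, rounded to the nearest percent. The ranges come from the bounds on $\tilde\beta$, so they hold for all $a$ and $\kappa$ and for every scale of the fleet.

| Correlation time $1/\theta$ (hours) | 0.25 | 1 | 2 | 4 | 7 | 12 | 24 |
|---|---|---|---|---|---|---|---|
| Share obtained by the best tariff (%) | 87–89 | 56–61 | 31–35 | 7–9 | 0 | 7–8 | 30–35 |

In this model, tariffs obtain less than a tenth of the available savings for forecast errors that persist for four to twelve hours. The figures concern only the unpredictable part of the net-load. A deterministic daily pattern has $V^\star=0$, and causes no loss.

## 6 Conclusions

For loads that value their state of charge, an arbitrarily short notice is not a small perturbation of real-time pricing. It removes the martingale part of the price, and the cost of this is proportional to the variance that is removed. For quadratic costs it can equal the entire value of the fleet. A payment for SoC repairs the defect.

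Some questions are not settled here. The exact limiting loss is known only for quadratic costs. The upper bound on $c_i''$ excludes hard limits on SoC. With power limits, the bound (15) weakens as a fixed fleet is split into more classes, and Theorem 3.6(ii) is for fixed $M$; a continuum of power-limited classes may behave differently. Finally, in the variants of Section 3.3, an operator who is better informed than the loads may be able to do better.

## 7 Appendix

We begin with the calculus on $\mathcal S$.

**Lemma 7.1.**

(i) If $m,\tilde m\in\mathcal S$ have martingale parts $N,\tilde N$, then

$$\langle Dm,\tilde m\rangle+\langle m,D\tilde m\rangle=-\mathsf E[N(\infty)\tilde N(\infty)]. \tag{16}$$

(ii) For $y\in\mathcal L$, the co-state (5) is the unique $m\in\mathcal S$ with $Dm-\alpha_im=y$. It satisfies $\|m\|\le\|y\|/\alpha_i$ and $2\alpha_iV(m)\le\|y\|^2$. Moreover, $\langle m,z\rangle=\langle y,x\rangle$ whenever $x\in\mathcal H$ and $z=-\dot x-\alpha_ix$.

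(iii) If $m\in\mathcal S$ has notice $\delta>0$, then $V(m)=0$.

*Proof.* Itô's formula gives, for $s<t$,
$$\mathsf E\,m(t)^2-\mathsf E\,m(s)^2=2\,\mathsf E\int_s^tm\,Dm\,du+\mathsf E N(t)^2-\mathsf EN(s)^2 .$$
The function $\mathsf E\,m(t)^2$ is integrable, so it tends to zero along sequences that diverge to $\pm\infty$. This proves (16) for $m=\tilde m$, and polarization gives (i).

For (ii), the bound on $\|m\|$ follows from the inequalities of Jensen and Young. The process
$$e^{-\alpha_it}m(t)-\int_0^te^{-\alpha_is}y\,ds=-\mathsf E\Big[\int_0^\infty e^{-\alpha_is}y\,ds\,\Big|\,\mathcal F_t\Big]$$
is a square-integrable martingale. Hence $dm=(\alpha_im+y)\,dt+dN$ for a martingale $N$, which is $L^2$-bounded by the Itô identity above. By (16), any solution in $\mathcal S$ satisfies
$$\|y\|^2=\|Dm+\alpha_im\|^2+2\alpha_iV(m).$$
This gives the bound on $V(m)$, and uniqueness on setting $y=0$. The last claim is (16) with $\tilde m=x$.

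For (iii), fix $0<h<\delta$ and put $I_t=\int_t^{t+h}Dm\,ds$. For almost every $t$, the variable $m(t+h)$ is $\mathcal F_t$-measurable. Therefore $N(t+h)-N(t)=\mathsf E[I_t\mid\mathcal F_t]-I_t$, whose second moment is at most $h\,\mathsf E\int_t^{t+h}(Dm)^2ds$. Integration over $t$ gives $hV(m)\le h^2\|Dm\|^2$. Let $h\downarrow0$. ∎

**Lemma 7.2.** Every $x\in\mathcal X$ is a limit in $\mathcal X$ of plans with $x_i\in\mathcal H$ and bounded $z_i$ for all $i$. These plans have any notice that $x$ has. Also, $x(\cdot-\delta)\to x$ in $\mathcal X$ as $\delta\downarrow0$.

*Proof.* Truncate each $x_i$ at $\pm k$, and convolve with a smooth probability density $\psi_h$ supported in $[0,h]$. The result has the stated properties. As $k\to\infty$ it converges to $\psi_h*x$ in $\mathcal L$, together with all its derivatives. Translation is continuous on $\mathcal X$, which gives both $\psi_h*x\to x$ and the last claim. ∎

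*Proof of Proposition 2.1.* If $\rho\in\mathcal S$, then by Lemma 7.1(ii) the profit equals $\mathsf E\int[(D\rho-\alpha_i\rho)x_i-c_i(x_i)]\,dt$. This functional is continuous and strongly concave on $\mathcal L$, and $\mathcal H$ is dense in $\mathcal L$. Hence maximizing sequences converge to the pointwise maximizer (7).

Conversely, suppose that the profit is bounded. Since $c_i(x)\le L_ix^2/2$, the linear functional $x_i\mapsto\langle\rho,z_i\rangle$ is bounded on $\{x_i\in\mathcal H:\|x_i\|\le1\}$. It therefore equals $\langle y,x_i\rangle$ for some $y\in\mathcal L$. By Lemma 7.1(ii), $\rho$ is the co-state of $y$, and so $\rho\in\mathcal S$. The final claim is Lemma 7.1(iii). ∎

*Proof of Proposition 2.2.* The functional $J$ is continuous and strongly convex on $\mathcal X$, so it has a unique minimizer. Perturb $z_i$ by $\zeta\in\mathcal L$ and $z_j$ by $-\zeta$. Generation is unchanged, and by Lemma 7.1(ii) the first variation is $\langle m_i^\star-m_j^\star,\zeta\rangle$. Thus all co-states equal one process $\rho^\star$, and (7) holds.

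Now perturb $z_1$ alone, with $\zeta\in\mathcal H$ if $\kappa>0$. This gives $\langle\rho^\star,\zeta\rangle=\langle c_g'(g^\star),\zeta\rangle+2\kappa\langle\dot g^\star,\dot\zeta\rangle$, which is the optimality condition of the generator. ∎

*The optimality gap.* For a plan $x$, write $\zeta=z_\sigma-z_\sigma^\star$. The first variation of $J$ vanishes at $x^\star$. A convex function with $c''\le L$ satisfies $c(u)-c(u')-c'(u')(u-u')\ge|c'(u)-c'(u')|^2/(2L)$. Consequently,

$$\begin{aligned}J(x)-J^\star&\ge\sum_i\frac{\|y_i-y_i^\star\|^2}{2L_i}+\frac{\mu_g}2\|\zeta\|^2+\kappa\|\dot\zeta\|^2\\&\ge\sum_i\frac{\alpha_i}{L_i}V(m_i-m_i^\star)+\frac{\mu_g}2\|\zeta\|^2+\kappa\|\dot\zeta\|^2 ,\end{aligned} \tag{17}$$

where the second step is Lemma 7.1(ii). The same bounds hold in both variants of Section 3.3, relative to their own optimizers, because the first variation there is nonnegative in feasible directions.

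For $e\in\mathcal S$, (16) gives $V(e)=-2\langle De,e\rangle\le2\|De\|\,\|e\|$. Hence

$$S(e):=\sum_i\frac{\|De-\alpha_ie\|^2}{L_i}=Q_0\|De\|^2+Q_2\|e\|^2+Q_1V(e)\ \ge\ 2\gamma V(e). \tag{18}$$

*Proof of Theorem 3.1, parts (i) and (iii).* Under any tariff with positive notice, the co-state of class $i$ is the tariff itself, and it lies in $\mathcal H$. Thus $V(m_i-m_i^\star)=V^\star$, and (iii) follows from (17).

For a common tariff $\rho$ with finite cost, put $e=\rho-\rho^\star$ and $\Delta_i=x_i^\rho-x_i^\star$. Then $V(e)=V^\star$ and $y_i-y_i^\star=De-\alpha_ie$. By (17) and (18), the loss is at least $\gamma V^\star+\mu_g\|\zeta\|^2/2$.

Since $\Delta_\sigma\in\mathcal H$ and $\zeta=-\dot\Delta_\sigma-\sum_i\alpha_i\Delta_i$, formula (16) and the bound $c_i''\le L_i$ give
$$\|e\|\,\|\zeta\|\ge\langle e,\zeta\rangle=\sum_i\langle y_i-y_i^\star,\Delta_i\rangle\ge S(e)\ge Q_2\|e\|^2+Q_1V^\star\ge2\|e\|\sqrt{Q_1Q_2V^\star}.$$
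If $V^\star>0$ then $e\ne0$, and so $\|\zeta\|^2\ge4Q_1Q_2V^\star$. This proves (i). ∎

*Proof of Theorem 3.1, part (ii).* Let $\phi_i=(c_i')^{-1}$. For real numbers $e$ and $Y$, define $b$ and $\Delta_i$ at each time and sample point by
$$\Delta_i=\phi_i(y_i^\star+b-\alpha_ie)-\phi_i(y_i^\star),\qquad\sum_i\Delta_i=Y .$$
Then $\Delta_i=s_i(b-\alpha_ie)$ for some slopes $s_i\in[1/L_i,\chi/L_i]$. Put $K_j=\sum_is_i\alpha_i^j$, and
$$A=K_1/K_0,\qquad B=Q_0/K_0,\qquad C=(K_2-K_1^2/K_0)/Q_0 .$$
Solving for $b$ gives

$$b=Ae+BY/Q_0,\qquad\sum_i\alpha_i\Delta_i=AY-CQ_0e, \tag{19}$$

where $\alpha_{\min}\le A\le\alpha_{\max}$, $1/\chi\le B\le1$ and $0\le C\le\chi\alpha_{\max}^2$. The same computation applies to the difference between any two points $(e,Y)$. Hence $b$ and $\Delta_i$ are uniformly Lipschitz in $(e,Y)$.

Consider the following system, with zero state for $t\le0$:
$$de=b\,dt-dN^\star,\qquad\dot Y=-\sum_i\alpha_i\Delta_i-\zeta,\qquad\dot\zeta=k_3Q_0\xi_3 .$$
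Here $\xi_1=e$, $\xi_2=Y/Q_0+k_1\xi_1$ and $\xi_3=-\zeta/Q_0+k_2\xi_2$, with gains $k_j$ to be chosen. The coefficients are Lipschitz, so there is a unique adapted solution. By (19), the drifts of $\xi_1,\xi_2,\xi_3$ are
$$(A-k_1B)\xi_1+B\xi_2,\qquad-k_2\xi_2+\xi_3+O_1(|\xi_1|+|\xi_2|),\qquad-k_3\xi_3+O_2(|\xi|).$$
The constant in $O_1$ depends only on $\chi,\alpha_{\max},k_1$. The constant in $O_2$ depends only on these and $k_2$.

Take $k_1=\chi(\alpha_{\max}+3)$, so that $\xi_1D\xi_1\le-3\xi_1^2+|\xi_1\xi_2|$. Next take $k_2$ so large that
$$\xi_1D\xi_1+\xi_2D\xi_2\le-2(\xi_1^2+\xi_2^2)+|\xi_2\xi_3| .$$
Finally, take $k_3$ so large that $\xi\cdot D\xi\le-|\xi|^2$. The martingale part of $\xi$ is $-(1,k_1,k_1k_2)N^\star$, so Itô's formula gives
$$2\,\mathsf E\int|\xi|^2dt\le(1+k_1^2+k_1^2k_2^2)V^\star .$$
It follows that each of $e$, $b$, $Y/Q_0$, $\zeta/Q_0$ and $\dot\zeta/Q_0$ has squared norm at most a constant times $V^\star$. The constant depends only on $\chi$ and $\alpha_{\max}$.

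The tariff $\rho=\rho^\star+e$ has no martingale part. Its response is $x^\star+\Delta\in\mathcal X$, with aggregate power $z_\sigma^\star+\zeta$. Since the first variation vanishes at $x^\star$,
$$J(x^\rho)-J^\star\le\sum_i\frac{\chi^2\|b-\alpha_ie\|^2}{2L_i}+\frac{L_g}2\|\zeta\|^2+\kappa\|\dot\zeta\|^2\le K\big(Q_0+(L_g+\kappa)Q_0^2\big)V^\star .$$
The delayed tariff $\rho(\cdot-\delta)$ has notice $\delta$, and its response is $x^\rho(\cdot-\delta)$. By Lemma 7.2, $J^{0+}\le J(x^\rho)$. ∎

*Coordinates for quadratic costs.* Let $\mathcal T=\{\rho\in\mathcal S:x^\rho\in\mathcal X\}$. For $\rho\in\mathcal T$, let $N$ be its martingale part, and let $q(\rho)$ be the value of $J(x^\rho)$ when $\ell=0$. Put $w=Q_0(D\rho+\beta\rho)$.

**Lemma 7.3.** For quadratic costs, the map $\rho\mapsto(N,f)$ with $f=\pi(D)w$ is a linear bijection. It takes $\mathcal T$ onto the set of pairs in which $N$ is an $L^2$-bounded martingale vanishing on $(-\infty,0]$ and $f\in\mathcal L$. The tariff has notice $\delta>0$ if and only if $N=0$ and $f$ has notice $\delta$. Moreover, $z_\sigma=\beta w-Dw$, and

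$$q(\rho)=\Gamma\,\mathsf E[N(\infty)^2]+\frac{\|f\|^2}{2Q_0}. \tag{20}$$

*Proof.* By (7), $x_\sigma=Q_0D\rho-Q_1\rho=w-2\gamma\rho$, and $\sum_i\alpha_ix_i=Q_1D\rho-Q_2\rho$. Thus $x_\sigma\in\mathcal H$ if and only if $w\in\mathcal S$ with martingale part $2\gamma N$. In that case,
$$z_\sigma=-Dw+(2\gamma-Q_1)D\rho+Q_2\rho=\beta w-Dw .$$
Consequently, $\rho\in\mathcal T$ if and only if $D^jw\in\mathcal S$, with martingale part $2\gamma\beta^jN$, for each $0\le j<d$.

Given $(N,f)$, these conditions and $\pi(D)w=f$ form a linear stochastic system for $(\rho,w,\dots,D^{d-1}w)$. Its characteristic polynomial $(s+\beta)\pi(s)$ is stable. It therefore has exactly one solution in $\mathcal L$, given by causal convolution. This proves the bijection. The claim about notice follows from causality and Lemma 7.1(iii).

Write $V=V(\rho)$. By (16), $\|w\|^2=Q_0^2(\|D\rho\|^2+\beta^2\|\rho\|^2-\beta V)$. Comparison with (18) gives $S(\rho)/2=\gamma V+\|w\|^2/(2Q_0)$. Hence
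$$2Q_0(q-\gamma V)=\|w\|^2+aQ_0\|(\beta-D)w\|^2+2\kappa Q_0\|D(\beta-D)w\|^2 .$$

For polynomials $h,k$ of degree at most $d$, define
$$\mathcal B(h,k)=\langle h(D)w,k(D)w\rangle+\frac{2\gamma^2V}\beta\,h(\beta)k(\beta).$$
If both degrees are less than $d$, then (16) gives $\mathcal B(sh,k)+\mathcal B(h,sk)=0$. So for $h=h_0+h_1s+h_2s^2$, with $h_2=0$ if $d=1$,
$$\mathcal B(h,h)=h_0^2\,\mathcal B(1,1)+(h_1^2-2h_0h_2)\,\mathcal B(s,s)+h_2^2\,\mathcal B(s^2,s^2).$$
This is a linear function of the polynomial $h(s)h(-s)$.

Apply this to $1$, $\sqrt{aQ_0}\,(\beta-s)$ and $\sqrt{2\kappa Q_0}\,s(\beta-s)$. By (8), the three values sum to $\mathcal B(\pi,\pi)$. That is,
$$2Q_0(q-\gamma V)+\frac{2\gamma^2V}\beta=\|f\|^2+\frac{2\gamma^2V}\beta\,\pi(\beta)^2 ,$$
which is (20). ∎

*Proof of Theorem 3.2.* The cost is quadratic and is minimized at the response to $\rho^\star\in\mathcal T$. Hence $J(x^\rho)-J^\star=q(\rho-\rho^\star)$ for all $\rho\in\mathcal T$. Minimizing (20) over $N=0$ and over $f$ with notice $\delta$ gives (10). The second term in (10) tends to zero, because $f^\star(\cdot-\delta)$ has notice $\delta$ and converges to $f^\star$. ∎

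*Proof of Theorem 3.3.* By (16), the generation cost is $\frac a2\|g+\tau\dot g\|^2$. Also $\langle p,\dot z_\sigma\rangle=\theta\langle p,z_\sigma\rangle$ when $z_\sigma\in\mathcal H$. Thus $J^{\rm nom}=a\|p\|^2/2$, and for $\rho\in\mathcal T$,
$$J^{\rm nom}-J(x^\rho)=a(1+\tau\theta)\langle p,z_\sigma\rangle-q(\rho).$$

Let $N_p$ be the martingale part of $p$, and put $u=2\gamma\,\mathsf E[N_p(\infty)N(\infty)]$. For $j<d$, (16) gives $\langle p,D^{j+1}w\rangle=\theta\langle p,D^jw\rangle-u\beta^j$. Since $z_\sigma=\beta w-Dw$, induction on $j$ yields
$$\theta^j\langle p,z_\sigma\rangle=(\beta-\theta)\langle p,D^jw\rangle+u\beta^j,\qquad0\le j\le d .$$
Therefore $\pi(\theta)\langle p,z_\sigma\rangle=(\beta-\theta)\langle p,f\rangle+u\pi(\beta)$. With $G=a(1+\tau\theta)/\pi(\theta)$, the saving is
$$\Big[G(\beta-\theta)\langle p,f\rangle-\frac{\|f\|^2}{2Q_0}\Big]+\Big[2\gamma G\pi(\beta)\,\mathsf E[N_p(\infty)N(\infty)]-\Gamma\,\mathsf E[N(\infty)^2]\Big].$$

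The two brackets can be maximized separately. Put $U=Q_0G^2\|p\|^2/2$. Since $\Pi_\delta p=e^{-\theta\delta}p(\cdot-\delta)$, the maximum of the first bracket over $f$ with notice $\delta\ge0$ is $Ue^{-2\theta\delta}(\theta-\beta)^2$.

By (16), $V(p)=2\theta\|p\|^2$. The maximum of the second bracket is then $4\theta\tilde\beta U$, and it is attained at a nonzero multiple of $N_p$. Hence $V^\star>0$. Positive notice forces $N=0$, and the equality in (11) follows.

By (18), $q(\rho)\ge\gamma V(\rho)$. Taking $f=0$ in (20) gives $\Gamma\ge\gamma$, and so $\pi(\beta)^2\ge1$. With $\beta_0=(\bar\alpha+\beta)/2\le\beta$,
$$\tilde\beta=\frac{\beta\beta_0\pi(\beta)^2}{\beta-\beta_0+\beta_0\pi(\beta)^2}\in[\beta_0,\beta].$$

The proper rational function $\sqrt{aQ_0}\,(s+\beta)(1+\tau s)/\pi(s)$ has no poles in the closed right half plane. By (8), its modulus is at most one on the imaginary axis. The maximum principle at $s=\theta$ gives $U\le J^{\rm nom}/(\theta+\beta)^2$, which implies the first bound in (12).

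For the second bound, let $X\in\mathcal H$ solve $\dot X+\bar\alpha X=-\ell$, and take $x_i=X/(L_iQ_0)$. Then $g=0$, and the cost is $\|X\|^2/(2Q_0)\le\|\ell\|^2/(2\bar\alpha^2Q_0)$. ∎

*Proof of Proposition 3.4.* (i) By Lemma 7.3 with $N=0$, the process $w$ lies in $\mathcal H$, has notice $\delta$, and solves $\dot w=\beta w-z_\sigma$. Its paths are square integrable, so (13) follows on integrating backward from infinity.

(ii) Take the event on which $\rho$ and $x_\sigma$ are absolutely continuous, $\rho$ is square integrable, and (7) holds almost everywhere. Let $e$, $Y$ and $\zeta$ be the differences in $\rho$, $x_\sigma$ and $z_\sigma$ between the two paths, labeled so that $\zeta\le0$. Then $e(t)=Y(t)=0$. The computation leading to (19) gives
$$\dot e=Ae+BY/Q_0,\qquad\dot Y=CQ_0e-AY-\zeta .$$
The off-diagonal coefficients and the forcing are nonnegative, so $e,Y\ge0$ on $[t,\infty)$. Then $\dot e\ge0$, and square integrability forces $e=0$. The responses agree by (7). ∎

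*Proof of Theorem 3.5.* The best response to $\rho$ is characterized by $\rho=m_i+r_iz_i$. By strong concavity of the profit, it is a Lipschitz function of $\rho\in\mathcal L$. The perturbation in the proof of Proposition 2.2 shows that $m_i^\star+r_iz_i^\star$ does not depend on $i$. This process is the competitive price $\rho_r^\star$, and so $J_r^0=J_r^\star$.

If $\kappa=0$, the social cost is continuous in $(z_i)\in\mathcal L^M$. The tariffs $\rho_r^\star(\cdot-\delta)$ then prove (i).

For (ii), average the optimality conditions with the weights $\lambda_i$:
$$\rho=\sum_i\lambda_im_i+z_\sigma/R .$$
If the cost is finite, then $z_\sigma\in\mathcal H$. Hence $\rho\in\mathcal S$, with martingale part $\sum_i\lambda_iN_i$, where $N_i$ is the martingale part of $m_i$. The same holds for $\rho_r^\star$. If $\rho$ has positive notice, then $\sum_i\lambda_iN_i=0$ by Lemma 7.1(iii). By Cauchy–Schwarz,
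$$V_r^\star=V\Big(\sum_i\lambda_i(m_i^\star-m_i)\Big)\le\Big(\sum_i\frac{\lambda_i^2L_i}{\alpha_i}\Big)\sum_i\frac{\alpha_i}{L_i}V(m_i-m_i^\star).$$
Now (14) follows from (17).

Finally, $J_r^\star\to J^\star$ as $\max_ir_i\to0$, by Lemma 7.2. Apply (17) in the basic model to the optimizers with power costs. It shows that the martingale part of each of their co-states converges to $N^\star$ in $L^2$. Hence $V_r^\star\to V^\star$. ∎

*Power limits.* The next lemma shows that a class cannot receive news about its co-state while it sets the price.

**Lemma 7.4.** Suppose that information is Brownian, that $m\in\mathcal S$ has volatility $v$, and that $\rho$ has notice $\delta>0$. Then $v=0$ almost everywhere on $E=\{(t,\omega):m=\rho\}$.

*Proof.* Work on $[0,T]\times\Omega$ with the product measure. For $0<h<\delta$, define
$$Z_h=\frac{m(t+h)-m(t)}{\sqrt h},\quad G_h=\frac{v(t)\cdot(W(t+h)-W(t))}{\sqrt h},\quad R_h=\frac{\rho(t+h)-m(t)}{\sqrt h}.$$
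By the Itô isometry and continuity of translation, $Z_h-G_h\to0$ in $L^2$. Also $1_E(t+h)\to1_E(t)$ in measure, and $Z_h=R_h$ wherever $1_E(t+h)=1$. Hence $G_h-R_h\to0$ in measure on $E$.

Given $\mathcal F_t$, the variable $R_h$ is known, and $G_h$ is Gaussian with variance $|v(t)|^2$. For $\varepsilon,\varepsilon'>0$, the set $\{|v|\ge\varepsilon',\ |G_h-R_h|\le\varepsilon\}$ therefore has measure at most $T\varepsilon/\varepsilon'$. Letting $h\downarrow0$ and then $\varepsilon\downarrow0$ shows that $E\cap\{|v|\ge\varepsilon'\}$ is null. ∎

*Proof of Theorem 3.6.* By Lemma 7.1(ii), a feasible $z_i$ is the best response to $\rho$ if and only if

$$z_i=P_i\ \text{ on }\{\rho>m_i\},\qquad z_i=-P_i\ \text{ on }\{\rho<m_i\}. \tag{21}$$

At the social optimum, exchanging power between two classes shows that $m_i^\star\ge m_j^\star$ wherever $z_i^\star<P_i$ and $z_j^\star>-P_j$. Take as tariff the largest $m_j^\star$ among classes with $z_j^\star>-P_j$, or $\min_im_i^\star$ if there is no such class. Then (21) holds, and so $J_P^0=J_P^\star$.

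(i) Let $\rho$ have positive notice and finite cost. By (21) and Lemma 7.4, at almost every $(t,\omega)$ either $v_i=0$ for some $i$, or $z_\sigma\in\mathcal Z$. If $\kappa>0$, then $\dot z_\sigma=0$ almost everywhere on the set $\{z_\sigma\in\mathcal Z\}$. Since $V(m_i-m_i^\star)=\|v_i-v_i^\star\|^2$, the bound (15) follows from (17).

(ii) Lemma 7.2 gives $J_{nP}^\star\to J^\star$. From here on, a star refers to the model without limits. For each $n$, choose a tariff with some positive notice and with cost at most $J_{nP}^{0+}+1/n$. The zero tariff has cost $J^{\rm nom}$, so these costs are bounded. Hence the responses are bounded in $\mathcal X$, and $y_i$, $m_i$, $Dm_i$ and $v_i$ are bounded in $\mathcal L$. The index $n$ is suppressed.

*Step 1: the co-states merge.* Let $\tilde\rho$ be $\rho$ clipped to the interval $[\min_im_i,\max_im_i]$. By (21), $(\tilde\rho-m_i)z_i=nP_i|\tilde\rho-m_i|$. Summing over $i$ and using Lemma 7.1(ii),
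$$n\sum_iP_i\,\mathsf E\int|\tilde\rho-m_i|\,dt=\langle\tilde\rho,z_\sigma\rangle-\sum_i\langle y_i,x_i\rangle=O(1).$$
So for each pair $i,j$, the difference $\Delta=m_i-m_j$ satisfies $\mathsf E\int|\Delta|\,dt\to0$.

*Step 2: the volatilities merge.* Apply Itô's formula to $F(\Delta)=\sqrt{1+\Delta^2}-1$, and remove the boundary terms as in Lemma 7.1. Since $F'(u)^2\le|u|$,
$$\tfrac12\,\mathsf E\int F''(\Delta)|v_i-v_j|^2dt=-\langle F'(\Delta),D\Delta\rangle\le\Big(\mathsf E\int|\Delta|\,dt\Big)^{1/2}\|D\Delta\|\to0 .$$
The function $F''$ is bounded below on $[-1,1]$, and $\Delta\to0$ in measure. Hence $v_i-v_j\to0$ in measure.

*Step 3: the volatilities vanish.* Where all classes are saturated, $|z_\sigma|\ge n\operatorname{dist}(0,\mathcal Z)$. This set has measure $O(n^{-2})$. Outside it, some $v_j$ is zero by Lemma 7.4. By Step 2, every $v_i$ tends to zero in measure. Being bounded in $\mathcal L$, it also tends to zero weakly.

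*Step 4: passage to the limit.* Take a subsequence that attains the lower limit of the costs, and along which $y_i\rightharpoonup\bar y_i$ for each $i$. The maps from $y_i$ to $m_i$ and $v_i$ are bounded and linear. By Steps 1 and 3, the co-states of the $\bar y_i$ are therefore one process $\bar\rho\in\mathcal H$. Then (17), weak lower semicontinuity and (18) give
$$\liminf_nJ_{nP}^{0+}-J^\star\ge\tfrac12S(\bar\rho-\rho^\star)\ge\gamma V^\star .$$

For quadratic costs, the plans converge weakly in $\mathcal X$ to $x^{\bar\rho}$. By weak lower semicontinuity of $J$ and (20), the lower limit is at least $q(\bar\rho-\rho^\star)\ge\Gamma V^\star$.

For the reverse inequality, take any $\rho\in\mathcal T$ with positive notice. Truncate and smooth it as in Lemma 7.2. The resulting tariffs have the same notice, and their responses $z_i=(\alpha_i^2\rho-\ddot\rho)/L_i$ are bounded. Each is therefore also the response under the limits $nP$ when $n$ is large. By linearity, these responses converge to $x^\rho$ in $\mathcal X$. Thus $\limsup_nJ_{nP}^{0+}\le J^{0+}=J^\star+\Gamma V^\star$. ∎

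*Proof of Theorem 4.1.* The proof of Proposition 2.1 applies without change. A contract with notice $\delta>0$ gives finite profit if and only if $\rho\in\mathcal H$, and its response is given by
$$c_i'(x_i)=\dot\rho-\alpha_i\rho+\eta .$$
This response has notice $\delta$, so its cost is at least $J^\delta_{\rm dir}$.

Conversely, let $x$ be a plan with notice $\delta$. By Lemma 7.2, we may assume that each $x_i\in\mathcal H$. Suppose first that the $\alpha_i$ are not all equal, and let $c_i^*$ be the convex conjugate of $c_i$. The function $H(\nu,\rho)=\sum_ic_i^*(\nu-\alpha_i\rho)$ is strongly convex on $\mathbb R^2$, with $\nabla H(0)=0$. Hence $\nabla H$ has a Lipschitz inverse, and
$$(\nu,\rho)=(\nabla H)^{-1}\Big(x_\sigma,\ -\sum_i\alpha_ix_i\Big)$$
defines two processes in $\mathcal H$ with notice $\delta$. Put $\eta=\nu-\dot\rho$.

The response to $(\rho,\eta)$ is $\hat x_i=\phi_i(\nu-\alpha_i\rho)$. It has the same values of $x_\sigma$ and $\sum_i\alpha_ix_i$ as $x$, and therefore the same generation. By convexity,
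$$\sum_ic_i(x_i)\ge\sum_ic_i(\hat x_i)+\sum_i(\nu-\alpha_i\rho)(x_i-\hat x_i)=\sum_ic_i(\hat x_i).$$
So $J(\hat x)\le J(x)$. If all the $\alpha_i$ are equal, the same argument applies with $\rho=0$ and $\nu$ defined by $\sum_i\phi_i(\nu)=x_\sigma$.

Finally, $J^\star\le J^\delta_{\rm dir}\le J(x^\star(\cdot-\delta))$, and the right side tends to $J^\star$ by Lemma 7.2. ∎
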